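# The Submodularity Gap of Cost Functions with Cross-Monotone Cost Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cost function that is close to a submodular function has a good cross-monotone cost sharing scheme. Böhm, Byrka, Lewandowski and Marcinkowski asked whether the converse holds, and how much a reduction in that direction has to lose. They showed that the loss is at least logarithmic in the number $n$ of potential requests.

We show that the loss is $n^{1/3\pm o(1)}$, even when the cost is shared exactly. We construct monotone cost functions that have an exactly budget-balanced cross-monotone scheme and are a factor $n^{1/3-o(1)}$ away from every submodular function. Conversely, any cross-monotone scheme that recovers a $1/\beta$ fraction of the cost yields a submodular proxy within a factor $\tilde O(\beta n^{1/3})$. We also show that exact cost sharing does not guarantee a scheme that is both approximately budget-balanced and approximately summable.

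## 1 Introduction

Submodularity and cross-monotone cost sharing are two standard ways of expressing economies of scale. The first says that the marginal cost of a request falls as other requests are added. The second says that the cost can be split so that the bill of each request falls as other requests are added.

In this work we determine, up to a factor $n^{o(1)}$, how far apart the two notions can be.

### 1.1 Motivation

Many optimization problems have cost functions that are not submodular but can be shared well. Examples are Steiner Tree [11] and Uncapacitated Facility Location [13]. One would like to replace such a function by a submodular proxy and then use algorithms designed for submodular costs.

Böhm, Byrka, Lewandowski and Marcinkowski [3] showed that the best proxy loses $\Theta(\log n)$ for Steiner Tree and $\Omega(\log n/\log\log n)$ for Facility Location. This leaves room for a general theorem that turns every good cost sharing scheme into a proxy with polylogarithmic loss. One could hope for still more from a scheme that recovers the cost exactly.

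### 1.2 Formal statement

A *cost function* on a set $V$ of $n$ requests is a monotone function $c\colon 2^V\to\mathbb R_{\ge0}$ with $c(\emptyset)=0$.

**Submodularity gap.** A function $g$ is *submodular* if $g(A)+g(B)\ge g(A\cup B)+g(A\cap B)$ for all $A,B$. Following [3], $SG(c)$ is the least $\lambda$ for which some submodular $g$ satisfies $c\le g\le\lambda c$. A *coverage function* is a non-negative combination of functions $S\mapsto \mathbf 1[S\cap Z\ne\emptyset]$. Coverage functions are submodular.

**Cost sharing.** A *$\beta$-scheme* for $c$ assigns a share $\xi(v,S)\ge0$ to every $v\in S\subseteq V$ so that

$$\xi(v,T)\ge \xi(v,S)\ \text{ for } v\in T\subseteq S,\qquad c(S)/\beta\le \xi(S):=\sum_{v\in S}\xi(v,S)\le c(S).$$

The first condition is cross-monotonicity. We call a $1$-scheme *exact*. Exact schemes are the population monotonic allocation schemes of Sprumont [15].

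### 1.3 Relation with earlier work

Submodular cost functions have exact schemes [12, 15], so $SG(c)\le\lambda$ gives a $\lambda$-scheme. Gupta, Nagarajan and Ravi [7] combined this fact with the cost sharing lower bounds of [10] to obtain a polynomial gap for Set Cover. That argument cannot apply to a function with a good scheme.

The converse question is posed in [3, Section 1.3]. For constant $\beta$, the lower bound there is $\Omega(\log n)$, and it comes from Steiner Tree, where $\beta=2$. An upper bound of $\tilde O(\beta\sqrt n)$ follows from ellipsoidal approximation [1, 6].

The exponent $1/3$ also appears in the matroids of Balcan and Harvey [2]. They give a lower bound of $\tilde\Omega(n^{1/3})$ for approximating submodular functions by coverage functions, against the upper bound $O(\sqrt n\log n)$ recorded in [4]. Those matroids have submodularity gap $1$, but we borrow their method of gluing sets of low rank along an expander. We write the gluing as the minimization of a predimension, in the style of Hrushovski [9].

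### 1.4 Our results

Our main result is that exact cost sharing is compatible with a polynomial gap.

**Theorem 1.** *For every sufficiently large $n$ there is a cost function $c$ on $n$ requests that has an exact scheme, with all shares in $\{0,1\}$, and satisfies $SG(c)\ge n^{1/3}\,2^{-O(\sqrt{\log n})}$.*

We match it with a general reduction from cost sharing to submodularity.

**Theorem 2.** *Every cost function on $n\ge 2$ requests with a $\beta$-scheme satisfies $SG(c)=O(\beta\, n^{1/3}\log^{7/3}n)$. The proxy can be taken to be a coverage function.*

Thus, for every $\beta$ with $1\le\beta\le n^{o(1)}$, the answer to the question of [3] is $n^{1/3\pm o(1)}$.

Finally, we consider a weaker goal than a submodular proxy. Roughgarden and Sundararajan [14] call a scheme *$\alpha$-summable* if $\sum_j\xi(v_j,\{v_1,\dots,v_j\})\le\alpha\, c(S)$ for every set $S$ and every ordering $v_1,v_2,\dots$ of it. They show that $\alpha$ and $\beta$ govern the efficiency of the associated Moulin mechanism. For submodular costs, the Shapley value has $\beta=1$ and $\alpha=O(\log n)$.

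**Theorem 3.** *For infinitely many $n$ there is a cost function on $n$ requests that has an exact scheme, but for which every $\alpha$-summable $\beta$-scheme has $\alpha\beta=\Omega(n^{1/4}/\sqrt{\log n})$.*

## 2 Submodularity Gap under Exact Cost Sharing

The lower bounds of [3] telescope a submodular function along rooted paths and then add up the marginal costs of many branches. In a tree of depth $b$ and degree $b$, this idea gains a factor $b/2$. We nest it $m$ times, which gains $(b/2)^m$ on sets of size $k=b^m$. We then hash the resulting large ground set onto about $k^3$ requests.

The difficulty is to keep the cost monotone and exactly shareable through both steps. We do this by deriving it from a family of submodular functions that changes over time.

**Notation.** We write $[b]=\{1,\dots,b\}$, $S+v=S\cup\{v\}$ and $S-v=S\setminus\{v\}$. Logarithms are binary.

### 2.1 Cost functions from flags

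A *flag of range $M$* on a finite set is a family of monotone set functions $\rho_\tau$, indexed by $\tau\in\mathbb Z\cup\{\infty\}$, with values in $[0,\infty]$ and $\rho_\tau(\emptyset)=0$. We require that for all $\sigma\le\tau$,

$$\rho_\sigma(A\cap B)+\rho_\tau(A\cup B)\le\rho_\sigma(A)+\rho_\tau(B)\quad\text{whenever the right side is less than } M.\tag{1}$$

This is a local version of a chain of matroid quotients. Within the range, each $\rho_\tau$ is submodular and its marginal values fall with time.

Suppose that each request $v\in V$ has a *time* $t(v)\in\mathbb Z$. Fix a linear order $\prec$ that lists the requests by non-decreasing time, and let $S_{\prec v}$ be the part of $S$ that precedes $v$.

**Lemma 4.** *Let $K\ge1$, and let $\rho$ be a flag of range $4K$ on $V$ with $\rho_\tau(S+v)\le\rho_\tau(S)+1$ for all $\tau,S,v$. Put*

$$\mu(v,S)=\rho_{t(v)}(S_{\prec v}+v)-\rho_{t(v)}(S_{\prec v}),\qquad c(S)=\min\Big\{K,\sum_{v\in S}\mu(v,S)\Big\}.$$

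*Then $c$ is a cost function with an exact scheme. If $K$ and $\rho$ are integral, all shares are $0$ or $1$.*

*Proof.* Let $c_0(S)=\sum_{v\in S}\mu(v,S)$. List $S$ as $v_1\prec\dots\prec v_s$, and put $S_j=\{v_1,\dots,v_j\}$ and $\tau_j=t(v_j)$. If $c_0(S)<K$, then induction on $j$, using (1) with $B=\emptyset$, gives

$$\rho_\tau(S_j)\le c_0(S_j)<K\qquad\text{for all }\tau\ge\tau_j.\tag{2}$$

For monotonicity, let $T\subseteq S$. We may assume $c_0(S)<K$. Put $T_j=T\cap S_j$ and $\Delta_j=\rho_{\tau_j}(S_j)-\rho_{\tau_j}(T_j)$, with $\Delta_0=0$. By (1) with $A=S_{j-1}$ and $B=T_{j-1}$,

$$\rho_{\tau_j}(S_{j-1})-\rho_{\tau_j}(T_{j-1})\le\Delta_{j-1}.$$

So $v_j$ contributes at least $\Delta_j-\Delta_{j-1}$ to $c_0(S)-c_0(T)$. The contributions add up to at least $\Delta_s\ge0$.

Define

$$\xi(v,S)=c(S_{\prec v}+v)-c(S_{\prec v})=\min\{\mu(v,S),\,K-c(S_{\prec v})\}.$$

These shares sum to $c(S)$ and lie in $[0,1]$. Let $v\in T\subseteq S$. If $c(S_{\prec v})=K$, then $\xi(v,S)=0$. Otherwise (2) holds for $S_{\prec v}$, so we may apply (1) with $\sigma=\tau=t(v)$, $A=T_{\prec v}+v$ and $B=S_{\prec v}$. This gives $\mu(v,S)\le\mu(v,T)$, and hence $\xi(v,S)\le\xi(v,T)$. ∎

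### 2.2 Routes and bundles

Fix a large integer $m$, and let

$$b=2^m,\qquad k=b^m,\qquad\Lambda=2b,\qquad q=16k\,b^b.$$

For each level $h=0,\dots,m$ we define a set $\Omega_h$ of elements with times, and three kinds of subsets of size $b^h$:

- *routes* $P_x$, indexed by a set $X_h$, which will be cheap;
- *bundles*, which partition $\Omega_h$ and will be expensive;
- *tiles*, which include all routes and all bundles.

We write $\operatorname{cov}(S)$ for the least number of tiles that cover $S$.

At level $0$ there is one element, of time $0$. It forms the only route, the only bundle and the only tile.

To build level $h$, we mark the objects of level $h-1$ by primes. Let $Y$ be a set of size $q^2|X'|$, and call the members of $Z=Y\times X'$ *seeds*. A *word* is a string over $[b]$ of length at most $b$.

**Lemma 5.** *There are bijections $z\mapsto(y_w(z),x_w(z))$ from $Z$ to $Y\times X'$, one for each word $w$ with $|w|<b$, such that every set $H$ of $s$ seeds with $1\le s\le 8k$ satisfies*

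$$\sum_w\big(s-|y_w(H)|\big)\le 6(s-1).$$

*Proof.* Choose the bijections independently and uniformly. For fixed $H$, reveal the at most $b^bs$ values $y_w(z)$, $z\in H$, one at a time. Each repeats an earlier value of the same $y_w$ with conditional probability at most $2s/|Y|\le16k/|Y|$.

The probability that some $H$ of size $s$ has at least $3s$ repeats is therefore at most

$$|Z|^s\binom{b^bs}{3s}\Big(\frac{16k}{|Y|}\Big)^{3s}\le\Big(\frac{q^3|X'|}{|Y|^2}\Big)^s\le q^{-s}.$$

These bounds sum to less than $1$. For $s\ge2$ we have $3s\le6(s-1)$, and for $s=1$ there are no repeats. ∎

The elements of $\Omega_h$ are the triples $(u,y,\omega)$, where $u$ is a non-empty word, $y\in Y$ and $\omega\in\Omega'$. The elements with given $u$ and $y$ form the *cell* $(u,y)$. For $|w|<b$, the cells $(w1,y),\dots,(wb,y)$ form the *cluster* $(w,y)$. For $F\subseteq\Omega'$ let

$$[w,y,F]=\{(wi,y,\omega): i\in[b],\ \omega\in F\}.$$

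For a seed $z$, define $P_{z,u}$ recursively. It is empty for the empty word, and

$$P_{z,wi}=P_{z,w}\cup\big(\{wi\}\times\{y_w(z)\}\times P'_{x_w(z)}\big).$$

The routes are the sets $P_{z,p}$ with $|p|=b$, so $X_h=Z\times[b]^b$. The bundles are the sets $[w,y,E']$ with $E'$ a bundle of level $h-1$. The tiles are the routes and the sets $[w,y,F']$ with $F'$ a tile of level $h-1$.

Finally, the times are

$$t(u,y,\omega)=o(u)+t'(\omega),\qquad o(wi)=(b-|w|-1)\Lambda^h+(i-1)\Lambda^{h-1}.$$

Thus longer words come earlier. Put $\theta_w=(b-|w|)\Lambda^h$.

**Lemma 6.** *At level $h$, all times lie in $[0,\Lambda^{h+1}/2)$, and the times in cluster $(w,y)$ lie in $[\theta_w-\Lambda^h,\theta_w)$. The elements of a route or a bundle have distinct times. A tile has at most $b$ elements of any one time. The logarithm of the number of tiles is $2^{O(m)}$.*

*Proof.* We use induction on $h$. The two ranges follow from $(i-1)\Lambda^{h-1}+t'(\omega)<\Lambda^h$. A route consists of $b$ lower routes placed in disjoint time intervals, so its times are distinct.

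Consider a tile $[w,y,F']$. If $F'$ is a route, each of the $b$ cells contributes at most one element per time. If $F'$ lies in a single cluster, or if $h=1$, the times of $F'$ lie in a half-open interval of length $\Lambda^{h-1}$. Its $b$ shifted copies then have no time in common. This proves the claims about tiles and bundles.

By induction there are at most $(h+1)|X_h|$ tiles. Also $|X_h|\le q^3|X'|^2$, so $\log|X_h|\le3\cdot2^h\log q=2^{O(m)}$. ∎

A submodular function that is small on routes must be small on some bundle.

**Lemma 7.** *Let $g\ge0$ be monotone and submodular on $\Omega_h$, and let $G$ be the average of $g(P_x)$ over $x\in X_h$. Then some bundle $E$ has $g(E)\le2^hG$.*

*Proof.* The case $h=0$ is trivial. Let $G_a$ be the average of $g(P_{z,u})$ over all seeds $z$ and all words $u$ of length $a$. Since $0\le G_0\le\dots\le G_b=G$, some $a$ has $G_a-G_{a-1}\le G/b$. For $|w|=a-1$, monotonicity and submodularity give

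$$g\big([w,y_w(z),P'_{x_w(z)}]\big)\le g(P_{z,w})+\sum_{i=1}^b\big(g(P_{z,wi})-g(P_{z,w})\big).$$

The right side averages to at most $2G$. For each $w$, the pair $(y_w(z),x_w(z))$ is uniform on $Y\times X'$. Hence there are $w$ and $y$ for which the monotone submodular function $F\mapsto g([w,y,F])$ has average at most $2G$ on the routes of level $h-1$. We apply the induction hypothesis to this function. ∎

### 2.3 A flag that separates routes from bundles

We now build a flag on $\Omega_h\cup X_h$. The auxiliary element $x\in X_h$ has small value, and it makes each element of $P_x$ free once the time of that element has come. Let $W_0=1$ and $W_h=7W_{h-1}+1$, so that $W_h\le8^h$.

**Lemma 8.** *There is a flag $\rho$ of range $4k$ on $\Omega_h\cup X_h$, with values in $\frac1b\mathbb Z\cup\{\infty\}$ and finite on subsets of $\Omega_h$, such that the following hold for all $\tau$, all $S\subseteq\Omega_h$ and all $x\in X_h$.*

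- **(R1)** *$\rho_\tau(S+x)\le W_h$ if $S\subseteq P_x$ and all times in $S$ are at most $\tau$.*
- **(R2)** *$\rho_\tau(S+x)\ge W_h+\operatorname{cov}(S\setminus P_x)/b$.*
- **(B1)** *$\rho_\tau(S)\ge\rho_\tau(S\cap E)+\operatorname{cov}(S\setminus E)/b$ if $E$ is a bundle or is empty.*
- **(B2)** *$\rho_{t(v)}(S)\ge\rho_{t(v)}(S-v)+1$ if $v\in S$ and $S$ lies in a bundle.*

*Proof.* At level $0$, give every non-empty set the value $1$. For the inductive step, let $\rho'$ be the flag of level $h-1$ and let $W'=W_{h-1}$.

**Clusters.** Let $A$ be a set of triples $(u,y,e)$ with $e\in\Omega'\cup X'$. For a cluster $C=(w,y)$, put $A_i=\{e:(wi,y,e)\in A\}$ and

$$\psi^C_\tau(A)=\begin{cases}\sum_{i=1}^b\rho'_{\tau-o(wi)}(A_i)&\text{if }\tau<\theta_w,\\[2pt] \rho'_\infty(A_1\cup\dots\cup A_b)&\text{if }\tau\ge\theta_w.\end{cases}$$

So the cells of a cluster are independent until its time interval ends, and are identified afterwards.

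The family $\psi^C$ is a flag of range $4k$. If $\sigma$ and $\tau$ are on the same side of $\theta_w$, inequality (1) is inherited from $\rho'$. If $\sigma<\theta_w\le\tau$, put $U_0=\bigcup_iB_i$ and $U_i=U_{i-1}\cup A_i$, and add up the inequalities

$$\rho'_{\sigma-o(wi)}(A_i\cap B_i)+\rho'_\infty(U_i)\le\rho'_{\sigma-o(wi)}(A_i)+\rho'_\infty(U_{i-1}).$$

By induction on $i$, each right side is at most $\psi^C_\sigma(A)+\psi^C_\tau(B)$, so it is within the range.

**Definition of $\rho$.** For each seed $z$, the *nodes* $(z,u)$, with $u$ a word, form a $b$-ary tree. The leaves of these trees are the members of $X_h$. The *key* of the node $(z,wi)$ is the triple $(wi,y_w(z),x_w(z))$. For a set $J$ of non-root nodes, let

- $\operatorname{key}(J)$ be the set of keys of the nodes in $J$ and of their children,
- $\operatorname{top}(J)$ be the number of nodes in $J$ whose parent is not in $J$,
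- $\operatorname{inn}(J)$ be the number of nodes in $J$ that are not leaves of their trees.

For $S\subseteq\Omega_h\cup X_h$, put $S^J=(S\cap\Omega_h)\cup\operatorname{key}(J)$ and

$$\delta_\tau(S,J)=\sum_C\psi^C_\tau(S^J)+6W'\operatorname{top}(J)-W'\operatorname{inn}(J).$$

Call $J$ *allowed* for $(S,\tau)$ if it contains $S\cap X_h$, uses at most $4k$ seeds, and has $\theta_w\le\tau$ for each of its nodes $(z,w)$ with $|w|<b$. Let $\operatorname{cells}(S)$ be the number of cells that meet $S$ or some $P_x$ with $x\in S$. Define

$$\rho_\tau(S)=\frac{\operatorname{cells}(S)}b+\min\{\delta_\tau(S,J): J\text{ allowed for }(S,\tau)\},$$

where an empty minimum is $\infty$.

**A lower bound on $\delta$.** Let $J$ use $s\le8k$ seeds. Call a cluster $C=(w,y)$ *keyed* if $\operatorname{key}(J)$ contains a triple $(wi,y,x')$. In that case fix one such triple, and put $F_C=[w,y,P'_{x'}]$ and $e_C=\psi^C_\tau(S^J)-W'$. Otherwise put $F_C=\emptyset$ and $e_C=\psi^C_\tau(S^J)$.

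Apply (R2), and (B1) with $E=\emptyset$, at level $h-1$, and lift each lower tile $F'$ to $[w,y,F']$. In both cases of the definition of $\psi^C$ we obtain

$$e_C\ge\operatorname{cov}\big((S\cap C)\setminus F_C\big)/b\ge0.\tag{3}$$

If $s=0$, then $\delta_\tau(S,J)=\sum_Ce_C$. Suppose $s\ge1$, and let $Q$ consist of the non-leaf nodes in $J$ and the parents of all nodes in $J$. For each seed used, the parent of a shallowest node is not in $J$. Hence $|Q|\ge\operatorname{inn}(J)+s$ and $\operatorname{top}(J)\ge s$.

For every $(z,w)\in Q$, the cluster $(w,y_w(z))$ is keyed. By Lemma 5 there are at least $|Q|-6(s-1)$ keyed clusters. It follows that

$$\delta_\tau(S,J)\ge\sum_Ce_C+(6+s)W'\qquad\text{for }1\le s\le 8k.\tag{4}$$

In particular, for all $0\le s\le 8k$ and every cluster $C$,

$$\delta_\tau(S,J)\ge s\qquad\text{and}\qquad\delta_\tau(S,J)\ge\psi^C_\tau(S^J)+\sum_{C^*\ne C}e_{C^*}.\tag{5}$$

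**$\rho$ is a flag.** Monotonicity is clear. By (5), $\rho\ge0$ and $\rho_\tau(\emptyset)=0$. The choice $J=\emptyset$ shows finiteness on subsets of $\Omega_h$.

Let $\sigma\le\tau$ and $\rho_\sigma(A)+\rho_\tau(B)<4k$, with minimizers $I$ and $J$. By (5), the sets $A^I$ and $B^J$ are within the range of every $\psi^C$. We have

$$(A\cup B)^{I\cup J}=A^I\cup B^J,\qquad(A\cap B)^{I\cap J}\subseteq A^I\cap B^J.$$

Moreover, $\operatorname{top}$ is a directed cut function, so it is submodular, and $\operatorname{inn}$ is additive. Therefore

$$\delta_\sigma(A\cap B,I\cap J)+\delta_\tau(A\cup B,I\cup J)\le\delta_\sigma(A,I)+\delta_\tau(B,J)<4k.$$

The set $I\cup J$ uses at most $8k$ seeds, so (5) applies and shows that it uses fewer than $4k$. Thus $I\cup J$ is allowed for $(A\cup B,\tau)$, and $I\cap J$ is allowed for $(A\cap B,\sigma)$. Since $\operatorname{cells}$ is a coverage function, (1) follows.

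**(R1).** Let $x=(z,p)$. Let $J$ consist of the leaf $x$ and its non-root ancestors $(z,w)$ with $\theta_w\le\tau$. This is a path, say with $j$ nodes.

The set $(S+x)^J$ meets exactly $j$ clusters, namely $(w,y_w(z))$ for the parents $(z,w)$ of these nodes. All but the shallowest have $\theta_w\le\tau$, and in the shallowest only one cell is used. By (R1) at level $h-1$, each contributes at most $W'$. Hence

$$\delta_\tau(S+x,J)\le jW'+6W'-(j-1)W'=7W'.$$

Since $\operatorname{cells}(S+x)=b$, we get $\rho_\tau(S+x)\le W_h$.

**(R2).** Take an optimal $J$. It contains $x$, so it uses $s\ge1$ seeds. Let $\nu$ be the number of cells that meet $S$ but not $P_x$. By (4),

$$\rho_\tau(S+x)\ge W_h+\sum_Ce_C+(s-1)+\nu/b.$$

By (3), $S\setminus P_x$ is covered by at most $b\sum_Ce_C$ tiles, together with those tiles $F_C$ that meet it. At most $\nu$ of the latter meet $S$ in a cell that $P_x$ avoids. The others belong to the $b$ clusters visited by $P_x$.

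If $s=1$ there are no others, because $F_C$ then agrees with $P_x$ on the cell of $C$ that $P_x$ visits. So at most $\nu+b(s-1)$ tiles $F_C$ are needed, which proves (R2).

**(B1) and (B2).** If $S$ lies in a single cluster $C$, then (5) shows that $J=\emptyset$ is optimal. Thus

$$\rho_\tau(S)=\psi^C_\tau(S)+\operatorname{cells}(S)/b.\tag{6}$$

At the time of any $v\in C$, the cells of $C$ are not yet identified. So (B2) follows from (6) and (B2) at level $h-1$.

For (B1), let the bundle $E$ lie in the cluster $C$. In both cases of the definition of $\psi^C$, (B1) at level $h-1$ gives

$$\psi^C_\tau(S)\ge\psi^C_\tau(S\cap E)+\operatorname{cov}\big((S\cap C)\setminus E\big)/b.$$

Take an optimal $J$ for $S$. Every other cluster $C^*$ that meets $S$ has $\operatorname{cov}(S\cap C^*)\le be_{C^*}+1$ by (3). It also contributes at least $1$ to $\operatorname{cells}(S)-\operatorname{cells}(S\cap E)$. Now (B1) follows from (5) for $S$ and (6) for $S\cap E$. For $E=\emptyset$, treat every cluster as a $C^*$. ∎

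### 2.4 Compressing the ground set

From now on $\Omega,X,W,\rho$ refer to level $m$. The set of requests is

$$V=\{0,\dots,\Lambda^{m+1}-1\}\times[8bk^2],$$

and the time of a request is its first coordinate. Let $L=\lceil\log(4\cdot\text{number of tiles})\rceil$ and $D=2bL$. Then $L\ge6$ and $DW=2^{O(m)}$. As $k=2^{m^2}$, we may assume $DW\le k$.

For a map $\varphi\colon\Omega\to V$, let $\operatorname{col}(A)=|A|-|\varphi(A)|$. This quantity is monotone in $A$.

**Lemma 9.** *There is a time-preserving map $\varphi\colon\Omega\to V$ such that $\operatorname{col}(A)\le L\operatorname{cov}(A)$ whenever $\operatorname{cov}(A)\le8k$.*

*Proof.* Choose the second coordinates independently and uniformly. A union of $s\le8k$ tiles has at most $sk$ elements, and at most $sb$ of each time. Each element therefore collides with a previously revealed one with conditional probability at most $1/k$.

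The probability of at least $Ls$ collisions is at most $\binom{sk}{Ls}k^{-Ls}\le(e/L)^{Ls}\le2^{-Ls}$. A union bound over all choices of tiles gives total failure probability at most $\sum_{s\ge1}4^{-s}<1$. ∎

Let $F$ be a route or a bundle. Its times are distinct, so $\varphi$ is injective on $F$. For $A\subseteq\Omega$ with $\operatorname{cov}(A)\le4k$, we then have

$$\operatorname{col}(A\cup F)\le2L\operatorname{cov}(A\setminus F)=D\operatorname{cov}(A\setminus F)/b.\tag{7}$$

Indeed, both sides vanish if $A\subseteq F$. Otherwise $\operatorname{cov}(A\cup F)\le2\operatorname{cov}(A\setminus F)$.

Extend $\varphi$ by the identity on $X$. For $S\subseteq V\cup X$ define

$$\hat\rho_\tau(S)=\min_A\ \big(D\rho_\tau(A)-|A|+|\varphi(A)\cup S|\big).\tag{8}$$

The minimum is over all $A\subseteq\Omega\cup X$ with $S\cap X\subseteq A$ and $\operatorname{cov}(A\cap\Omega)\le4k$.

**Lemma 10.** *The family $\hat\rho$ is an integral flag of range $4k$, and $\hat\rho_\tau(S+v)\le\hat\rho_\tau(S)+1$ for $v\in V$.*

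*Proof.* The objective in (8) is at least $D\rho_\tau(A)-\operatorname{col}(A)$. Suppose $\operatorname{cov}(A\cap\Omega)\le8k$. By (B1) with $E=\emptyset$ and Lemma 9, the objective is then at least

$$D\rho_\tau(A)/2\ge\max\{\rho_\tau(A),\operatorname{cov}(A\cap\Omega)\}.\tag{9}$$

In particular $\hat\rho\ge0$ and $\hat\rho_\tau(\emptyset)=0$.

Let $\sigma\le\tau$ and $\hat\rho_\sigma(S)+\hat\rho_\tau(T)<4k$, with minimizers $A$ and $B$. By (9), inequality (1) for $\rho$ applies to $A$ and $B$. The term $|\varphi(A)\cup S|-|A|$ is jointly submodular in $(A,S)$. So the objectives of $A\cap B$ for $(S\cap T,\sigma)$ and of $A\cup B$ for $(S\cup T,\tau)$ sum to at most $\hat\rho_\sigma(S)+\hat\rho_\tau(T)$.

By (9) again, $\operatorname{cov}((A\cup B)\cap\Omega)<4k$. Hence both sets are admissible in (8), which proves (1) for $\hat\rho$. The remaining claims are immediate from (8). ∎

### 2.5 Estimating the bound

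Let $c$ be the cost function that Lemma 4 produces from the restriction of $\hat\rho$ to $V$, with $K=k$. It has an exact scheme with shares in $\{0,1\}$.

**Routes are cheap.** Let $S\subseteq\varphi(P_x)$ have all times at most $\tau$. We claim that $\hat\rho_\tau(S+x)=DW$. For the upper bound, let $A$ consist of $x$ and the preimage of $S$ in $P_x$, and use (R1). For the lower bound, (R2) and (7) give $D\rho_\tau(A)-\operatorname{col}(A)\ge DW$ for every admissible $A$.

Let $S_j$ consist of the first $j$ requests of $\varphi(P_x)$, and let $\tau_j$ be the time of the $j$-th. Apply (1) to $\hat\rho$ with $\sigma=\tau_j$, $\tau=\tau_{j+1}$, $A=S_j+x$ and $B=S_j$. The two terms that contain $x$ both equal $DW$, so $\hat\rho_{\tau_j}(S_j)\le\hat\rho_{\tau_{j+1}}(S_j)$. Therefore

$$c(\varphi(P_x))\le\sum_{j=1}^k\big(\hat\rho_{\tau_j}(S_j)-\hat\rho_{\tau_j}(S_{j-1})\big)\le\hat\rho_{\tau_k}(S_k)\le DW.\tag{10}$$

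**Bundles are expensive.** Let $E$ be a bundle, $v\in S\subseteq E$ and $\tau=t(v)$. Let $A$ attain $\hat\rho_\tau(\varphi(S))$. We may take $A\subseteq\Omega$, since deleting members of $X$ does not increase the objective. With $B=A\cap S$,

$$\begin{aligned}
\hat\rho_\tau(\varphi(S))&=D\rho_\tau(A)-\operatorname{col}(A\cup S)+|S\setminus A|\\
&\ge D\rho_\tau(B)+|S\setminus B|&&\text{by (B1) and (7)}\\
&\ge D\rho_\tau(B-v)+|(S-v)\setminus B|+1&&\text{by (B2) if }v\in B\\
&\ge\hat\rho_\tau(\varphi(S-v))+1.
\end{aligned}$$

Thus each of the $k$ requests of $\varphi(E)$ has $\mu=1$, and

$$c(\varphi(E))=k.\tag{11}$$

*Proof of Theorem 1.* Let $g$ be submodular with $c\le g\le\lambda c$. The function $S\mapsto\min_{T\supseteq S}g(T)$ is monotone and submodular. It obeys the same bounds because $c$ is monotone. So we may assume that $g$ is monotone.

Then $A\mapsto g(\varphi(A))$ is monotone and submodular on $\Omega$. Lemma 7, together with (10) and (11), gives $k\le2^m\lambda DW$. Hence

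$$\lambda\ge2^{m^2-O(m)},\qquad\text{while}\qquad|V|=2^{3m^2+3m+4}.$$

For a general $n$, take the largest $m$ with $|V|\le n$ and add requests that do not affect the cost. Then $n=2^{3m^2+O(m)}$, so $\lambda\ge n^{1/3}2^{-O(\sqrt{\log n})}$. ∎

## 3 Realising an $\tilde O(n^{1/3})$ submodular approximation from cost shares

Let $\xi$ be a $\beta$-scheme for $c$. For disjoint sets $T$ and $B$, write $\xi(T\mid B)=\sum_{v\in T}\xi(v,B\cup T)$. By cross-monotonicity, $\xi(T\mid B)\le c(T)$. Put $\ell=\lceil\log n\rceil$ and $\gamma=(n\ell)^{1/3}$.

We treat one cost scale at a time. We cut the requests into pieces that are cheap for their size, and buy a small random sample of the pieces. A cheap set can then contain requests with large shares in only a few pieces. This last step is in the spirit of the sampling lemma [5] and of boosted sampling [8].

**Lemma 11.** *For every $M>0$ there is a random coverage function $f_M$ such that, for every $S\subseteq V$:*

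1. *$f_M(S)=0$ if $c(S)\le M/n$;*
2. *$\mathbb E\min\{M,f_M(S)\}\le4\gamma\ell\,c(S)$;*
3. *$\Pr[f_M(S)\ge M]\ge1/2$ if $c(S)\ge4\beta M$.*

*Proof.* Call $v$ *large* if $\xi(v,\{v\})>M$, and *small* if $\xi(v,\{v\})\le M/n$. Let $V_0$ consist of the other requests. Let $B_0=\emptyset$ and $\varepsilon_j=M/2^j$.

We maintain that $V_j\cap B_j=\emptyset$ and that $\xi(v,B_j+v)\le\varepsilon_j$ for $v\in V_j$. Round $j=0,\dots,\ell-1$ has three steps.

- Choose a maximal family of disjoint non-empty *pieces* $T\subseteq V_j$ with $|T|\le2^j$ and $\xi(T\mid B_j)\le a_T:=\varepsilon_j|T|/\gamma$. Let $U_j$ be the rest of $V_j$.
- Buy each piece independently with probability $p_T=\min\{1,|T|/\gamma^2\}$. Add the bought pieces to $B_j$ to form $B_{j+1}$.
- For an unbought piece, let $T^+=\{v\in T:\xi(v,B_{j+1}+v)>\varepsilon_j/2\}$ and put $T\setminus T^+$ into $V_{j+1}$. For a bought piece, let $T^+=\emptyset$.

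Define

$$f_M(S)=M\cdot\mathbf 1[S\text{ has a large request}]+\sum_{j}\Big(\varepsilon_j|S\cap U_j|+\sum_{T\text{ of round }j}a_T\,\mathbf 1[S\cap T^+\ne\emptyset]\Big).$$

If $c(S)\le M/n$, all requests of $S$ are small. This gives the first claim.

For the second claim, the first term of $f_M(S)$ is at most $c(S)$. Next, take $T\subseteq S\cap U_j$ of size $\min\{2^j,|S\cap U_j|\}$. By maximality of the family of pieces,

$$\min\{M,\varepsilon_j|S\cap U_j|\}=\varepsilon_j|T|\le\gamma\,\xi(T\mid B_j)\le\gamma\, c(S).$$

Now condition on the history before round $j$. For a piece $T$, let $\mathcal E_T$ be the event that some $v\in S\cap T$ has $\xi(v,(B_{j+1}\setminus T)+v)>\varepsilon_j/2$. This event is independent of whether $T$ is bought.

Form $R\subseteq S$ by taking one such $v$ from each bought piece for which $\mathcal E_T$ holds. For the request $v$ taken from $T$ we have $R\subseteq(B_{j+1}\setminus T)+v$. So every share in $R$ exceeds $\varepsilon_j/2$, and $\varepsilon_j|R|\le2c(S)$.

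If $S$ meets $T^+$, then $\mathcal E_T$ holds and $p_T<1$, which means that $a_T=\gamma\varepsilon_jp_T$. The expected contribution of the pieces of round $j$ is therefore at most

$$\gamma\varepsilon_j\sum_Tp_T\Pr[\mathcal E_T]=\gamma\varepsilon_j\,\mathbb E|R|\le2\gamma\, c(S).$$

Summing over the rounds gives $\mathbb E\min\{M,f_M(S)\}\le(1+3\gamma\ell)\,c(S)\le 4\gamma\ell\,c(S)$.

For the third claim, let $\Phi$ be the sum of $a_T$ over all bought pieces. Since $a_T\le M/\gamma$, each round adds at most $(n/\gamma^2)(M/\gamma)=M/\ell$ to $\Phi$ in expectation. So $\Phi\le2M$ with probability at least $1/2$.

We may assume that $S$ has no large request. Let $S^*$ be the union of $S$, $B_\ell$ and all pieces $T$ with $S\cap T^+\ne\emptyset$. We bound the shares in $S^*$ by cross-monotonicity. Each bought or added piece pays at most $a_T$, and each request of $S\cap U_j$ pays at most $\varepsilon_j$. Every remaining request is small or lies in $V_\ell$, so it pays at most $M/n$. Hence

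$$4M\le c(S)/\beta\le c(S^*)/\beta\le\xi(S^*)\le\Phi+f_M(S)+M,$$

and $f_M(S)\ge M$ whenever $\Phi\le2M$. ∎

*Proof of Theorem 2.* If $f(S)=\sum_Zw_Z\mathbf 1[S\cap Z\ne\emptyset]$, then $1-e^{-f/M}$ is also a coverage function. Indeed, select each $Z$ independently with probability $1-e^{-w_Z/M}$. Then $1-e^{-f(S)/M}$ is the probability that $S$ meets the union of the selected sets. Define

$$g(S)=26\beta\sum_{M\in\{2^i:\,i\in\mathbb Z\}}M\cdot\mathbb E\big[1-e^{-f_M(S)/M}\big].$$

The terms with $M\le c(S)$ sum to at most $2c(S)$, and the terms with $M\ge n\,c(S)$ vanish. There are at most $\ell$ other terms, each at most $4\gamma\ell\,c(S)$. So $g$ is a finite coverage function, and $g\le O(\beta\gamma\ell^2)\,c=O(\beta n^{1/3}\log^{7/3}n)\,c$.

If $c(S)>0$, consider the scale with $c(S)/(8\beta)<M\le c(S)/(4\beta)$. By the third claim of Lemma 11, $g(S)\ge13\beta M(1-1/e)\ge c(S)$. ∎

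## 4 Summable cost sharing schemes

We now prove Theorem 3, using Lemma 4 with a simpler flag. In this section $k$ is any large integer, $r=\lceil4\log k\rceil$ and $d=2rk$. Let $X$ be a set of $32kd^2$ points.

**Lemma 12.** *There are partitions $\Pi_1,\dots,\Pi_k$ of $X$ into groups of size $d$ such that any $j\le16k$ of the groups cover at least $(d-r)j$ points.*

*Proof.* Choose the partitions independently and uniformly, with labelled groups. Reveal the points of $j$ fixed groups one at a time. Each repeats an earlier point with conditional probability at most $jd/(|X|-jd)\le1/d$. So at least $rj$ repeats occur with probability at most $(e/r)^{rj}\le2^{-rj}$. There are $64rk^3\le2^r/4$ groups, and a union bound finishes the proof. ∎

*Proof of Theorem 3.* Let $V=[k]\times X$, so that $n=128r^2k^4$. Give the request $(a,x)$ the time $-a$. Write $\bar S$ for the projection of $S$ to $X$, and define

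$$\rho_\tau(S)=\min_J\Big(\big|\bar S\cup\textstyle\bigcup J\big|-(d-2r)|J|\Big).$$

Here $J$ ranges over sets of at most $8k$ groups, taken from the partitions $\Pi_a$ with $-a<\tau$.

The objective is jointly submodular in $(S,J)$. By Lemma 12 it is at least $r|J|$ when $|J|\le16k$. So if two minima sum to less than $4d=8rk$, the union of their minimizers has fewer than $8k$ groups. As in Lemma 10, $\rho$ is a flag of range $4d$. Let $c$ be given by Lemma 4 with $K=d$.

A request has $\mu=0$ if its point already occurs earlier in the set. A group of $\Pi_a$ may be used in $J$ at time $-(a-1)$, but not at time $-a$. Together with Lemma 12, this gives, for $x\in X$ and $G\in\Pi_a$,

$$c([k]\times\{x\})\le1,\qquad c([a-1]\times G)\le2r,\qquad c(\{a\}\times G)\ge d-r.$$

Let $\xi$ be an $\alpha$-summable $\beta$-scheme. Summability and cross-monotonicity imply $\xi(S)\le\alpha\,c(S)$. Summability also gives $\sum_{a=1}^k\xi((a,x),[a]\times\{x\})\le\alpha$ for each $x$. By averaging, there are $a$ and $G\in\Pi_a$ with

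$$\sum_{x\in G}\xi((a,x),[a]\times\{x\})\le\alpha d/k=2r\alpha.$$

Cross-monotonicity now yields

$$(d-r)/\beta\le\xi([a]\times G)\le\xi([a-1]\times G)+2r\alpha\le4r\alpha.$$

Hence $\alpha\beta\ge(2k-1)/4=\Omega(n^{1/4}/\sqrt{\log n})$. ∎

## 5 Concluding remarks

The worst submodularity gap of a cost function with cross-monotone cost sharing is $n^{1/3\pm o(1)}$, and exact budget balance does not lower the exponent. The $O(\log n)$ upper bound for Steiner Tree in [3] therefore relies on its metric structure, and cannot follow from its cost sharing scheme alone.

Several questions remain. Our bounds differ by a factor $2^{O(\sqrt{\log n})}$, and our proof of Theorem 2 does not give an efficient algorithm. For the product $\alpha\beta$ of Theorem 3, the Shapley value of the proxy in Theorem 2 gives an upper bound of $\tilde O(n^{1/3})$, so the right exponent lies between $1/4$ and $1/3$. Finally, the functions of Theorem 1 are built for the purpose. We do not know a classical optimization problem that has both a constant-factor scheme and a gap polynomial in $n$.
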